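# Unbiased Shrinkage Strategies That Dominate Generalized Least Squares for a Single Fixed Effect in Linear Mixed Models with Exchangeable Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a linear mixed model (LMM) with a fixed design, the generalized least squares (GLS) estimator of one coefficient is admissible, so shrinking the nuisance coefficients cannot be free. We show that it can be free when the rows of the design are exchangeable, even though their distribution is unknown. We consider Gaussian LMMs with $N$ observations and a full-rank design with $p\le N$ columns. For known variance components, we determine exactly when GLS is dominated by an *unbiased* estimator. We then construct an unbiased shrinkage ridge estimator whose variance never exceeds that of GLS. For independent symmetric sub-Gaussian designs with arbitrary collinearity, bounded cluster sizes and $p/N\to\gamma\in(0,1)$, it attains the Cramér–Rao bound at all vectors of nearly linear sparsity. GLS misses that bound by an explicit factor whenever the limiting spectrum of the error covariance is non-degenerate. For rotation-invariant designs and well-conditioned error covariance, the estimator is conditionally asymptotically minimax at every level of sub-model misspecification. With consistently estimated variance components and regularity conditions, a related estimator dominates feasible GLS for all large $N$.

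**Keywords:** linear mixed model; ridge estimation; shrinkage estimation; multicollinearity; unbiased estimation; ancillarity paradox; high-dimensional data

## 1. Introduction

Longitudinal studies in genetics and epidemiology often record many correlated predictors, although only one or two coefficients matter to the investigator. The standard tool for such data is the linear mixed model [1], and the standard estimator of its fixed effects is GLS. When most coefficients are believed to be negligible, one would like to gain precision if the belief is right and lose nothing if it is wrong.

Opoku, Ahmed and Nathoo [2] pursue this goal with pretest and Stein-type ridge estimators. They assert that shrinkage toward a sub-model improves on the full model estimator everywhere once there are three nuisance coefficients. Their theory keeps the dimension fixed, and the assertion cannot hold in that generality. With a fixed design, the GLS estimator of one or two coefficients is admissible, however many nuisance coefficients there are [3]. Their simulations, on the other hand, draw the predictors at random. We show that random predictors and random effects together make the goal attainable, with a different estimator.

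The closest earlier work concerns homoscedastic regression. Brown [4] showed that the least squares intercept is inadmissible when the predictors are normal with known mean. Spiess [5], using Ref. [6], obtained an unbiased improvement for a treatment that is independent of normal controls. Both results need information about how the target predictor is related to the others. Without such information no unbiased improvement exists in that model (Proposition 1; see also [7]).

For designs invariant under rotation of the *columns*, debiased ridge estimators and their limiting variances are known [8,9]. That assumption rules out a general predictor covariance. Debiased estimators for high-dimensional LMMs [10] allow $p>N$, but their validity rests on sparsity.

In this paper, the target predictor may depend on the others in an unknown way. Our results are as follows.

1. With known variance components, a rank condition decides exactly when an unbiased estimator dominates GLS (Theorem 1). For independent rows with a common density, $p\ge5$ and at least two subjects, it holds if and only if the error covariance is not a multiple of the identity.
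2. Our main result is a finite-sample variance bound for an unbiased estimator that combines a finite family of sub-models and ridge penalties (Theorem 2). Under the design assumptions of Theorems 3 and 4, it gives the optimal first-order gain, including the constant.
3. Under the conditions of Theorem 5, dominance and efficiency on a given sub-model survive estimation of the variance components.

Several tools come from earlier work. Theorem 1 adapts Brown's use of an ancillary distribution and Stein's differential inequality [3]. Conditioning on a sufficient statistic for the design appears in Ref. [11], and auxiliary Gaussian noise in Ref. [12]. Our weights are modelled on George's multiple shrinkage [13], and we compute variances with the second-order Stein formula [14].

Section 2 introduces the model and the estimators, and Section 3 gives their bias and risk. Section 4 evaluates the gain in an example, and Section 5 concludes. Proofs are in the appendices.

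## 2. Model and Estimation Strategies

### 2.1. Linear Mixed Model

Subject $i=1,\dots,n$ has $n_i$ responses $Y_i=X_i\beta+Z_i\alpha_i+\epsilon_i$. Here $Z_i$ is non-random, and $\alpha_i\sim\mathcal N(0,G)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2I)$ are all independent. Stacking the $N=\sum n_i$ responses gives

$$Y=X\beta+e,\qquad e\sim\mathcal N(0,V),\tag{1}$$

where $V$ is block diagonal with blocks $V_i=Z_iGZ_i^T+\sigma^2I$. The design $X$ is random, independent of $e$, and of rank $p$. Except in Section 2.5 and Theorem 5, $V$ is known. The target is $c^T\beta$ for a given $c\neq0$.

Let $\kappa$ be the condition number of $V$, and put

$$S=X^TX,\qquad A=X^TV^{-1}X,\qquad C=A^{-1},\qquad B=\lambda_{\max}(V)S^{-1}.$$

Then $\kappa^{-1}B\preceq C\preceq B$, and the GLS estimator is $\hat\beta=CX^TV^{-1}Y$.

**Assumption 1.** *One of the following holds.*

- **(P)** *The rows of $X$ are exchangeable, and $\mathcal T$ denotes the unordered collection of rows.*
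- **(R)** *$OX$ has the law of $X$ for every orthogonal $O$, and $\mathcal T$ consists of $S$ and the eigenvalues of $CS$.*

Case (P) covers independent rows from any common distribution. It also covers random intercept models with exchangeable subject-level predictors, such as genotypes, and fixed unequal numbers of visits. For these, apply (1) to the subject means, for which $V$ is diagonal. Case (R) covers independent $\mathcal N(0,\Sigma)$ rows with unknown $\Sigma$.

In both cases $B$ is a function of $\mathcal T$, and the law of $C$ given $\mathcal T$ is known. Under (P), the order of the rows is uniform. Under (R), $XS^{-1/2}$ is a uniform orthonormal frame, so the eigenvectors of $B^{-1/2}CB^{-1/2}$ are Haar distributed.

**Unless stated otherwise, expectations, variances and unbiasedness are conditional on $\mathcal T$.** Thus the expectation of a function of $C$ is a statistic. Conditional unbiasedness and conditional risk inequalities imply their unconditional versions.

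### 2.2. Ridge Full Model and Sub-Model Estimators

Write

$$b=Cc,\qquad \bar b=Eb,\qquad Q=\mathrm{Cov}(b),\qquad v=E\,c^TCc=\mathrm{Var}(c^T\hat\beta).$$

The ridge estimator with centre $m$ and penalty matrix $(\lambda B)^{-1}$ is $m+\lambda B(C+\lambda B)^{-1}(\hat\beta-m)$. Removing its average shrinkage gives

$$c^Tm+a_\lambda^T(\hat\beta-m),\qquad a_\lambda=(C+\lambda B)^{-1}H_\lambda c,\qquad H_\lambda=\{E(C+\lambda B)^{-1}\}^{-1}.\tag{2}$$

Since $Ea_\lambda=c$, this is unbiased for every fixed $m$. Under (R), it is the debiased ridge estimator of Refs. [8,9] applied after whitening by $S$.

At $\lambda=0$, (2) equals $c^Tm+c^T(EA)^{-1}X^TV^{-1}(Y-Xm)$. This is one scoring step from a sub-model fit $m$ with the *expected* information. The same step with the observed information returns GLS.

For $\lambda\ge0$, define

$$v_\lambda=c^T(H_\lambda-\lambda B)c,\qquad \Gamma_\lambda=v-v_\lambda,\qquad \Gamma=\Gamma_0.$$

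By Lemma A1, $v_\lambda$ increases from $v_0=c^T(EA)^{-1}c$ to $v$.

### 2.3. Stein-Type Estimation Strategy

Let $\xi\sim\mathcal N(0,I_p)$ be independent of the data, and set

$$W=\hat\beta+(B-C)^{1/2}\xi.$$

Given $\mathcal T$, the vector $W$ is $\mathcal N(\beta,B)$ and **independent of $X$**. When $r=\operatorname{rank}Q\ge3$, define

$$\delta^{\rm S}=c^T\hat\beta-(r-2)\frac{(b-\bar b)^TQ^+W}{W^TQ^+W},$$

where $Q^+$ is the Moore–Penrose inverse. Averaging any of our estimators over $\xi$ removes the randomization, preserves unbiasedness and does not increase the variance.

### 2.4. Positive-Part Shrinkage Ridge Estimation Strategy

Suppose $\Gamma>0$. Let $\mathcal L$ be a finite family of sub-models, that is, subspaces of $\mathbb R^p$, each of dimension at most $s$. Let $\Lambda\subset[0,\infty)$ be a finite set containing $0$. Put

$$d_\lambda=\frac{\Gamma}{\Gamma_\lambda}(a_\lambda-c),\qquad D_\lambda=Ed_\lambda d_\lambda^T,\qquad g_\lambda=Ed_\lambda^TCd_\lambda,\qquad \tau_\lambda=\operatorname{tr}(D_\lambda B).$$

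Enlarge each sub-model to $L^+=L+\operatorname{span}\{E(Cd_\lambda):\lambda\in\Lambda\}$.

Index the $M=|\mathcal L||\Lambda|$ pairs $(L,\lambda)$ by $j$, writing $d_j=d_\lambda$ and so on, and let $\|x\|_j^2=x^TD_jx$. Let $m_j$ minimize $\|W-m\|_j$ over $m\in L^+$. The lack-of-fit statistic and its positive-part transform are

$$T_j=\|W-m_j\|_j^2,\qquad u_j=g_j+(T_j-\tau_j)_+.$$

For an exponent $k$ given below, define

$$\pi_j=\frac{u_j^{-k}}{\sum_lu_l^{-k}},\qquad \chi=\Gamma\Big(\frac1M\sum_lu_l^{-k}\Big)^{1/k},\qquad \chi_j=\chi\pi_j.$$

The estimator is

$$\delta^{\rm PS}=c^T\hat\beta+\sum_j\big\{\chi_j\,d_j^T(\hat\beta-m_j)-d_j^TC\,\nabla\chi_j\big\},\tag{3}$$

with gradients taken in $W$. The weights $\pi_j$ select a sub-model and a penalty, and $\chi$ sets the amount of shrinkage. The gradient term removes the bias caused by these choices.

The exponent depends only on $\mathcal T$. Let

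$$\eta=\Gamma^{-1}\max_{\lambda\in\Lambda}\max\big\{\|\mathrm{Cov}(B^{-1/2}b)\|,\ \|\mathrm{Cov}(B^{1/2}d_\lambda)\|,\ \|\mathrm{Cov}(B^{-1/2}Cd_\lambda)\|\big\},$$

where $\|\cdot\|$ is the operator norm, and set

$$\ell=s+|\Lambda|+\log M,\qquad \varepsilon=\kappa\sqrt{\eta\ell},\qquad k=\ell/\varepsilon.$$

One can read $1/\eta$ as the effective number of nuisance predictors.

### 2.5. Feasible Shrinkage Estimation Strategy

Now let $V=V_\vartheta$, where $\vartheta$ lists $\sigma^2$ and the free entries of $G$. Let $\hat\beta_F$ and $\hat d$ be $\hat\beta$ and $a_0-c$ computed at an estimate $\hat\vartheta$.

Fix a sub-model $L$ of dimension $s$, and let $P$ be the $S$-orthogonal projection onto it. Let $\mathrm{RSS}$ and $\mathrm{RSS}_L$ be the ordinary residual sums of squares of the full model and the sub-model. Define

$$T=\mathrm{RSS}_L-\frac{N-s}{N-p}\,\mathrm{RSS},\qquad \delta^{\rm F}=c^T\hat\beta_F+\frac{\hat d^{\,T}(I-P)\hat\beta_F}{1+N^{-3/4}T_+}.$$

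## 3. Finite-Sample and Asymptotic Results

Assumption 1 holds throughout. We begin with a limit on what unbiased estimators can achieve.

**Proposition 1.** *Every unbiased estimator of $c^T\beta$ has variance at least $v_0$ at every $\beta$. With $\mathcal T$ as in (P), the same conditional bound holds almost surely, under independent rows with a common density, for every estimator that is unconditionally unbiased for all $\beta$ and all such densities.*

**Proof.** See Appendix A. □

If $V$ is a multiple of $I$, then $v=v_0$ and GLS is optimal. Random effects change this.

**Theorem 1.** *There is an unbiased estimator with variance at most $v$ for all $\beta$, and less than $v$ for some $\beta$, if and only if $r\ge3$. In that case $\delta^{\rm S}$ is unbiased and*

$$\mathrm{Var}_\beta(\delta^{\rm S})=v-(r-2)^2E_\beta(W^TQ^+W)^{-1}<v\qquad\text{for all }\beta.$$

**Corollary 1.** *Suppose that $V$ is not a multiple of $I$.*

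1. *If the rows are independent with a common density, $n\ge2$ and $p\ge5$, then $r\ge3$ almost surely in case (P).*
2. *Under (R) with $p\ge3$, the estimator*
$$\hat\beta-\frac{p-2}{2}\,\frac{\{CS-p^{-1}\operatorname{tr}(CS)I\}W}{W^TSW}$$
*is unbiased. For almost every $\mathcal T$, it has strictly smaller variance than GLS for every nonzero linear combination and every $\beta$.*

**Proof.** See Appendix B.1. □

The main result quantifies the gain. For $j=(L,\lambda)$, let $\Delta_j(\beta)=\min_{m\in L^+}\|\beta-m\|_j^2$.

**Theorem 2.** *There is an absolute constant $K_0\ge1$ such that, if $\Gamma>0$ and $\varepsilon\le1$, then $\delta^{\rm PS}$ is unbiased and*

$$\mathrm{Var}_\beta(\delta^{\rm PS})\le v-(1-K_0\varepsilon)\max_j\frac{\Gamma^2}{g_j+\Delta_j(\beta)}\qquad\text{for all }\beta\in\mathbb R^p.$$

*In particular, if $K_0\varepsilon<1$, the variance is less than $v$ everywhere, and at most $v_0+K_0\varepsilon\Gamma$ on every sub-model in $\mathcal L$.*

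**Proof.** See Appendix B.2. □

Let $\delta^*=\delta^{\rm PS}$ if $\Gamma>0$ and $K_0\varepsilon<1$. Otherwise, let $\delta^*=\delta^{\rm S}$ if $r\ge3$, and $\delta^*=c^T\hat\beta$ if $r\le2$. The choice depends only on $\mathcal T$. Hence **$\delta^*$ is unbiased and never worse than GLS, at every sample size and for every design satisfying Assumption 1.**

We next evaluate its gain in high dimensions. Let $\mathcal L_s$ be the family of all sub-models with $s$ predictors.

**Assumption 2.** *As $N\to\infty$:*

1. *$X=\tilde X\Sigma^{1/2}$, where $\Sigma$ is any positive definite matrix. The entries of $\tilde X$ are independent, with a fixed symmetric sub-Gaussian density of variance one.*
2. *$p/N\to\gamma\in(0,1)$ and the $n_i$ are bounded.*
3. *The eigenvalues of $V$ stay in a compact subset of $(0,\infty)$, and their empirical law converges to a law $\mu$ that is not a point mass.*

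**Theorem 3.** *Under Assumption 2, take $\mathcal T$ as in (P), $\Lambda=\{0\}$ and $\mathcal L=\mathcal L_s$, where $s\log(ep/s)=o(N/\log N)$. Then, in probability,*

$$\sup_{\|\beta\|_0\le s}\frac{\mathrm{Var}_\beta(\delta^*)}{v_0}\to1,\qquad \frac v{v_0}\to\mathcal R=\frac{(1-\gamma)t}{\gamma}\int\frac{d\mu(x)}x>1,$$

*where $t>0$ solves $\int t(x+t)^{-1}d\mu(x)=\gamma$.*

**Proof.** See Appendix B.3. □

Positive ridge penalties become useful when there are many weak predictors. Measure their total strength by

$$\Delta^*(\beta)=\min_{\|m\|_0\le s}\frac{|X(\beta-m)|^2}{p\,\lambda_{\max}(V)}.$$

**Theorem 4.** *Under (R), consider any sequence of values of $\mathcal T$ with $\Gamma>0$, $p\to\infty$ and $\kappa$ bounded. Take $\mathcal L=\mathcal L_s$ with $s=o(p)$, and $\Lambda=\{i/q:0\le i\le q^2\}$ with $q=\lfloor p^{1/4}\rfloor$. Then, uniformly in $\beta$,*

$$\mathrm{Var}_\beta(\delta^*)\le(1+o(1))\,v_{\Delta^*(\beta)}.$$

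*Moreover, for each fixed $\lambda>0$,*

$$\inf_\delta\ \sup_{\Delta^*(\beta)\le\lambda}E_\beta(\delta-c^T\beta)^2=(1+o(1))\,v_\lambda,$$

*where the infimum is over all estimators, biased or not.*

**Proof.** See Appendix B.4. □

Finally, we consider unknown variance components. The following quantity is small when the ordinary least squares weights are spread out and nearly centred:

$$\omega_0=\frac{\|XS^{-1}c\|_\infty^2+N^{-1}(\mathbf 1^TXS^{-1}c)^2}{c^TS^{-1}c}.$$

**Assumption 3.** *Case (P) holds, and along a sequence of values of $\mathcal T$ with $N\to\infty$:*

1. *$p/N$ is bounded away from one, $s$ and the $n_i$ are bounded, and $\omega_0=O(N^{-9/10})$.*
2. *$\vartheta$ lies in a fixed compact box $\Theta$ with nonempty interior. On $\Theta$, the eigenvalues of $V_\vartheta$ stay in a compact subset of $(0,\infty)$, and $\Gamma/v$ is bounded away from zero.*
3. *$\hat\vartheta\in\Theta$ depends only on $X$ and the ordinary least squares residual, is even in that residual, and is consistent uniformly on $\Theta$.*

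Condition 2 excludes $G=0$. The requirements on $\omega_0$ and $\Gamma/v$ hold with probability tending to one if Assumption 2 holds throughout $\Theta$ with common eigenvalue bounds (Appendix B.5).

**Theorem 5.** *Under Assumption 3, uniformly in $\beta\in\mathbb R^p$ and $\vartheta\in\Theta$,*

$$\mathrm{MSE}(\delta^{\rm F})\le\mathrm{MSE}(c^T\hat\beta_F)-\frac{(1-o(1))\,\Gamma}{1+N^{-3/4}|X(I-P)\beta|^2},$$

*and $\mathrm{MSE}(c^T\hat\beta_F)=(1+o(1))v$. Hence, for all large $N$, $\delta^{\rm F}$ has strictly smaller mean squared error than feasible GLS at every $(\beta,\vartheta)$. On $L$, its mean squared error is at most $(1+o(1))v_0$.*

**Proof.** See Appendix B.5. □

## 4. Numerical Illustration

Consider a random intercept model with two visits per subject and intraclass correlation $\varrho$. After scaling, $\mu$ puts equal mass at $1\pm\varrho$. The equation for $t$ is quadratic, and Theorem 3 gives

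$$\mathcal R=\frac{2\gamma-1+\sqrt{1-4\gamma(1-\gamma)\varrho^2}}{2\gamma(1-\varrho^2)}.$$

**Table 1.** Limiting efficiency of $\delta^*$ relative to GLS at sparse vectors, computed from this formula.

| $\varrho$ | $\gamma=0.25$ | $\gamma=0.5$ | $\gamma=0.75$ |
|---|---|---|---|
| 0.5 | 1.07 | 1.15 | 1.25 |
| 0.8 | 1.23 | 1.67 | 2.26 |
| 0.9 | 1.33 | 2.29 | 3.95 |

We draw three conclusions.

1. With as many predictors as subjects, $\mathcal R=(1-\varrho^2)^{-1/2}$. The inefficiency of GLS can therefore be arbitrarily large.
2. The gain does not depend on $\Sigma$, so multicollinearity does not reduce it.
3. As $\gamma\to0$, $\mathcal R\to1$. This explains why fixed-dimensional asymptotics do not reveal the effect.

## 5. Conclusions

In a Gaussian LMM with exchangeable design rows and known variance components, an uncertain sub-model can be used to estimate one coefficient with no bias and no increase in variance. In the high-dimensional settings of Theorems 3 and 4, this protection costs nothing to first order, since the same estimator reaches the corresponding lower bound.

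The results have limits. They do not cover arbitrary within-subject dependence of the predictors. They require $p\le N$; dense regression with $p>N$ is studied in Ref. [15]. Theorem 5 treats one sub-model and does not assert exact unbiasedness. We have not optimized $K_0$, and using all of $\mathcal L_s$ requires a combinatorial sum. A fast version with the same guarantees would be a useful next step.

## Appendix A

The construction in Section 2.4 is invariant under linear reparametrization of $\beta$. In Lemmas A1 and A2 and in Appendices B.1, B.2 and B.4, we therefore use coordinates with $B=I$ unless stated otherwise. Then $\kappa^{-1}I\preceq C\preceq I$.

**Lemma A1.** *For $0\le\lambda\le\lambda'$,*

$$\operatorname{tr}Q\le\Gamma,\qquad \frac{\Gamma_\lambda}{1+\kappa(\lambda'-\lambda)}\le\Gamma_{\lambda'}\le\Gamma_\lambda\le\frac{\Gamma}{1+\lambda}.$$

*If $\Gamma>0$, then $Ed_\lambda=0$, $Eb^Td_\lambda=-\Gamma$, $g_0=\Gamma$, and*

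$$\Gamma\le g_\lambda\le\kappa\Gamma,\qquad \tau_\lambda\le\kappa g_\lambda,\qquad g_\lambda+\lambda\tau_\lambda=\Gamma^2/\Gamma_\lambda.$$

**Proof.** Put $f_\lambda=a_\lambda-c$ and $h_\lambda=(H_\lambda-\lambda I)c$. Then $Ef_\lambda=0$ and

$$(C+\lambda I)f_\lambda=h_\lambda-b.\tag{A1}$$

Multiplying by $c^T$ and by $f_\lambda^T$ and taking expectations gives

$$-Eb^Tf_\lambda=\Gamma_\lambda=Ef_\lambda^T(C+\lambda I)f_\lambda.$$

This proves the stated equalities. It also gives

$$\Gamma_\lambda=\min_xE(b-x)^T(C+\lambda I)^{-1}(b-x),$$

because the first-order condition holds at $x=h_\lambda$. The first display of the lemma now follows from $\kappa^{-1}I\preceq C\preceq I$, as does $g_\lambda\le\tau_\lambda\le\kappa g_\lambda$.

Consequently $(1+\lambda)g_\lambda\le\Gamma^2/\Gamma_\lambda\le(1+\kappa\lambda)\Gamma$, so $g_\lambda\le\kappa\Gamma$. Finally, (A1) gives $\Gamma=Ef_0^TCd_\lambda\le\sqrt{\Gamma g_\lambda}$. □

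**Lemma A2.** *Under (R), let $p\ge2$, $|c|=1$, and let $f$ be a real function. Put $\Psi=f(C)-p^{-1}\operatorname{tr}f(C)\,I$ and $\varsigma=\operatorname{tr}\Psi^2/p$. Then $\mathrm{Cov}(f(C)c)$ has trace $\varsigma$. Its largest eigenvalue is $2\varsigma/(p+2)$, with eigenvector $c$, and on $c^\perp$ it is at most $\varsigma/p$.*

**Proof.** By invariance, $E\Psi=0$, and the covariance $E\Psi cc^T\Psi$ commutes with all orthogonal maps fixing $c$. Its trace is $\varsigma$. The fourth moments of a uniform unit vector give $E(c^T\Psi c)^2=2\varsigma/(p+2)$. The remaining eigenvalues thus equal $p\varsigma/\{(p-1)(p+2)\}\le\varsigma/p$. □

**Lemma A3.** *Under (P), normalize $S=I$ and $|c|=1$. Let $K$ denote constants depending only on $\max n_i$ and on bounds for the eigenvalues of $V$. For any fixed symmetric $\Omega$ with the block structure of $V$, and any fixed $x$ and $h$,*

$$\mathrm{Var}(x^TX^T\Omega Xh)\le K\|\Omega\|^2\|Xh\|_\infty^2|x|^2.\tag{A2}$$

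*Moreover, $\|\mathrm{Cov}(a_0)\|\le K\omega_0$ and $\|Q\|\le KE\|Xb\|_\infty^2$.*

**Proof.** Let $X^{il}$ be $X$ with rows $i$ and $l$ exchanged. The spectral gap for random transpositions [16] gives

$$\mathrm{Var}f(X)\le\frac1{2N}\sum_{i<l}E\{f(X^{il})-f(X)\}^2.$$

The exchange adds $X^T\mathcal EX$ to $X^T\Omega X$. Here $\|\mathcal E\|\le2\|\Omega\|$, and $\mathcal E$ is supported on $\mathcal J\times\mathcal J$, where $\mathcal J$ is the union of the blocks containing $i$ and $l$. For every vector $y$,

$$\sum_{i<l}|y_{\mathcal J}|^2\le KN|y|^2.$$

The change in $x^TX^T\Omega Xh$ is at most $K\|\Omega\|\,|(Xx)_{\mathcal J}|\,\|Xh\|_\infty$, which proves (A2).

Now take $\Omega=V^{-1}$, and let $C'$ be $C$ after the exchange. Put $y=XCx$ and $y'=XC'x$. The resolvent identity gives

$$y'=y-XC'X^T\mathcal Ey,\qquad x^T(C'-C)c=-y'^T\mathcal EXb.$$

The first identity yields $|y'_{\mathcal J}|\le K|y_{\mathcal J}|$. The change in $x^Tb$ is therefore at most $K|y_{\mathcal J}|\|Xb\|_\infty$. Since $|y|\le K|x|$, the bound on $Q$ follows.

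The average of $V^{-1}$ over simultaneous row and column permutations has one eigenvalue $\theta_1$ on $\mathbf 1^\perp$ and another, $\theta_2$, on $\mathbf 1$. With $z=X^T\mathbf 1/\sqrt N$, we have $|z|\le1$ and $EA=\theta_1I+(\theta_2-\theta_1)zz^T$. Thus

$$h_0=(EA)^{-1}c=\frac1{\theta_1}\Big\{c-\frac{(\theta_2-\theta_1)\,z^Tc}{\theta_1+(\theta_2-\theta_1)|z|^2}\,z\Big\}.\tag{A3}$$

Hence $\|Xh_0\|_\infty^2\le K\omega_0$. Apply (A2) to $a_0=Ah_0$. □

**Proof of Proposition 1.** The likelihood ratio of $\beta+x$ to $\beta$ has second moment $E\exp(x^TAx)$. By Cauchy–Schwarz, an unbiased $\delta$ satisfies

$$(c^Tx)^2\le\mathrm{Var}_\beta(\delta)\,\{E\exp(x^TAx)-1\}.$$

Let $x\to0$ through rational vectors whose directions tend to that of $(EA)^{-1}c$. This gives $\mathrm{Var}_\beta(\delta)\ge v_0$.

The unordered sample is complete for the family of all densities [17]. Unconditional unbiasedness therefore implies $E_\beta(\delta\mid\mathcal T)=c^T\beta$ almost surely for each $\beta$. The argument above uses only countably many parameter values, so it applies. □

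## Appendix B

### Appendix B.1

**Proof of Theorem 1.** In any coordinates, $E(\hat\beta-\beta\mid X,W)=CB^{-1}(W-\beta)$. Since $W$ is independent of $X$, the estimator $c^T\hat\beta+(b-\bar b)^T\phi(W)$ is unbiased. By Stein's identity, its variance is

$$v+E\{2\operatorname{tr}(Q\phi'(W))+\phi(W)^TQ\phi(W)\}.\tag{A4}$$

For $r\ge3$, take $\phi(w)=-(r-2)Q^+w/(w^TQ^+w)$. This field is weakly differentiable with the required integrability, and

$$-\operatorname{tr}(Q\phi')=\phi^TQ\phi=(r-2)^2/(w^TQ^+w).$$

This proves sufficiency.

Conversely, let $r\le2$, and suppose that $c^T\hat\beta+f$ is unbiased with variance at most $v$. Then $E_\beta f=0$ and $E_\beta f^2\le4v$ for all $\beta$. The field $F(\beta)=E_\beta\{(b-\bar b)f\}$ is smooth, takes values in the range of $Q$, and satisfies $|F|^2\le\|Q\|E_\beta f^2$. The score is $A(\hat\beta-\beta)$, so

$$\operatorname{div}F=E_\beta\{f\,c^T(\hat\beta-\beta)\}-\bar b^T\nabla_\beta E_\beta f=E_\beta\{f\,c^T(\hat\beta-\beta)\}.$$

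The variance inequality therefore reads $2\operatorname{div}F+E_\beta f^2\le0$.

If $r=0$, then $F=0$. Otherwise, restrict $F$ to any translate of the range of $Q$. Let $I(t)$ be the integral of $|F|^2$ over a ball of radius $t$ in that translate. The divergence theorem and Cauchy–Schwarz give $I(t)^2\le Kt^{r-1}I'(t)$.

If $I(t_0)>0$, integration yields $K/I(t_0)\ge\int_{t_0}^\infty t^{1-r}dt=\infty$, which is impossible. Thus $F=0$, and hence $E_\beta f^2=0$. □

**Proof of Corollary 1.** For part 1, $r$ is the affine dimension of the set of vectors $Cc$ obtained by permuting the rows. The condition $r\ge3$ says that one of finitely many rational functions of $X$ is nonzero. It suffices to find one such $X$. Multiplying $X$ on the right by an invertible matrix lets us choose $c$ freely.

Take $X=(I_p,0)^T$. Then $C$ ranges over the inverses of the $p\times p$ principal submatrices of $V^{-1}$, in all orders. The permutations of a nonconstant vector in $\mathbb R^d$ have affine dimension $d-1$. There are two cases.

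- If $V$ is diagonal, some $C$ is diagonal and not scalar. Taking $c=\mathbf 1$ gives $r\ge p-1$.
- Otherwise, some $C$ is non-diagonal and has at least two blocks. Order it so that its first column has both zero and nonzero off-diagonal entries. Taking $c=(1,0,\dots,0)^T$ and permuting the other indices gives $r\ge p-2\ge3$.

For part 2, $C$ is almost surely not scalar when $B=I$, so $Q\ne0$ for every $c\neq0$. Lemma A2 gives $2\operatorname{tr}Q=(p+2)\|Q\|$. With $\phi(w)=-aw/|w|^2$, (A4) is at most

$$v-a(p-2-a)\|Q\|E|W|^{-2}.$$

Take $a=(p-2)/2$. □

### Appendix B.2

**Proof of Theorem 2.** Scale $c$ so that $\Gamma=1$. Then $1\le g_j\le\kappa$, $\tau_j\le\kappa g_j$, $\|D_j\|\le\eta$, $\chi\le1$ and $k\ge1$.

Choose a maximal $D_j$-orthonormal system $x_{j1},x_{j2},\dots$ in $L^+$. It has at most $\ell$ elements, and we may take

$$m_j=P_jW,\qquad P_j=\sum_ix_{ji}x_{ji}^TD_j.$$

Any other minimizer gives the same estimator almost surely. Put $w_j=\|\beta-m_j\|_j$.

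*Step 1: bias and variance.* Write $\delta^{\rm PS}-c^T\beta=J+\psi$, where

$$F=c+\sum_j\chi_jd_j,\qquad J=F^T(\hat\beta-\beta)-\sum_jd_j^TC\nabla\chi_j,\qquad \psi=\sum_j\chi_jd_j^T(\beta-m_j).$$

Given $X$ and $\xi$, the vector $\xi'=C^{-1/2}(\hat\beta-\beta)$ is standard normal. As a function of $\xi'$, we have $J=f^T\xi'-\operatorname{div}f$ with $f=C^{1/2}F$. Step 3 shows that the $\chi_j$ are bounded and Lipschitz.

Gaussian integration by parts and the formula $EJ^2=E|f|^2+E\operatorname{tr}\{(f')^2\}$ of Ref. [14] give

$$EJ=0,\qquad EJ\psi=EF^TC\nabla\psi,$$

$$EJ^2=EF^TCF+E\sum_{j,l}(d_j^TC\nabla\chi_l)(d_l^TC\nabla\chi_j).$$

Since $W$ is independent of $X$ and $Ed_j=0$, we also have $E\psi=0$. Thus $\delta^{\rm PS}$ is unbiased.

We bound each term conditionally on $W$. By convexity and $Eb^Td_j=-1$,

$$E(F^TCF+\psi^2\mid W)\le v-2\chi+\chi^2\sum_j\pi_j(g_j+w_j^2).$$

Next,

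$$\nabla\psi=\sum_j\{d_j^T(\beta-m_j)\nabla\chi_j-\chi_jP_j^Td_j\}$$

has conditional mean zero. In $F^TC\nabla\psi$ we may therefore replace $CF=b+\sum_l\chi_lCd_l$ by its centred version $\tilde F$, whose conditional covariance has norm at most $4\eta$. Moreover,

$$d_j^TP_j\tilde F=\sum_i(d_j^Tx_{ji})(\tilde F^TD_jx_{ji}),\qquad E(d_j^Tx_{ji})^2=1,\qquad |D_jx_{ji}|\le\sqrt\eta.$$

Cauchy–Schwarz now gives

$$|E(F^TC\nabla\psi\mid W)|\le2\sqrt\eta\sum_jw_j|\nabla\chi_j|+2\eta\ell\chi.$$

Finally, every $T_l$ is unchanged when $W$ is translated along $E(Cd_j)$. Hence $\nabla\chi_l\perp E(Cd_j)$ and

$$E\{(d_j^TC\nabla\chi_l)^2\mid W\}\le\eta|\nabla\chi_l|^2.$$

Collecting terms,

$$\begin{aligned}\mathrm{Var}(\delta^{\rm PS})-v\le E\Big[&-2\chi+\chi^2\sum_j\pi_j(g_j+w_j^2)+4\eta\ell\chi\\&+4\sqrt\eta\sum_jw_j|\nabla\chi_j|+\eta\Big(\sum_j|\nabla\chi_j|\Big)^2\Big].\end{aligned}\tag{A5}$$

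*Step 2: accuracy of the lack-of-fit statistics.* Put $\zeta=W-\beta$, $U_j=g_j+\Delta_j$ and $U=\min_jU_j$. Then

$$T_j-\tau_j=\Delta_j+2\sqrt{\Delta_j}\,\zeta_j+(\|\zeta\|_j^2-\tau_j)-\|P_j\zeta\|_j^2,\qquad w_j^2=\Delta_j+\|P_j\zeta\|_j^2,$$

where $\zeta_j$ is centred normal with variance at most $\eta$. Define

$$\Xi=\max_j\big\{|\zeta_j|+\big|\|\zeta\|_j^2-\tau_j\big|+\|P_j\zeta\|_j^2\big\},\qquad \Upsilon=(1+3\Xi)^2.$$

For $D\succeq0$, Ref. [18] gives

$$\Pr\big\{|\zeta^TD\zeta-\operatorname{tr}D|>2\sqrt{x\operatorname{tr}D^2}+2x\|D\|\big\}\le2e^{-x}.$$

Here $\operatorname{tr}D_j^2\le\eta\kappa^2$, and the quadratic form $\|P_j\zeta\|_j^2$ has rank at most $\ell$ and norm at most $\eta$. A union bound over the $M\le e^\ell$ indices gives, for an absolute $K$ and every $\beta$,

$$(E\Xi^4)^{1/4}\le K(\kappa\sqrt{\eta\ell}+\eta\ell)\le2K\varepsilon.\tag{A6}$$

Since $U_j\ge\max(1,\Delta_j)$, we have $|u_j-U_j|\le2\Xi\sqrt{U_j}$, and so $|\sqrt{u_j}-\sqrt{U_j}|\le2\Xi$. Both $u_j$ and $U_j$ are at least one. Therefore

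$$\Upsilon^{-1}\le u_j/U_j\le\Upsilon,\qquad g_j+w_j^2\le\Upsilon u_j.\tag{A7}$$

Also $M^{1/k}\le e^\varepsilon$, so

$$\frac{e^{-\varepsilon}}{\Upsilon U}\le\frac{e^{-\varepsilon}}{\min_ju_j}\le\chi\le\frac1{\min_ju_j}\le\frac\Upsilon U.\tag{A8}$$

*Step 3: the weights.* Concavity of $x\mapsto x^{(k-1)/k}$ gives

$$\sum_j\pi_ju_j=\frac{M^{-1}\sum_ju_j^{-(k-1)}}{\chi^k}\le\frac1\chi.$$

Together with (A7), this yields

$$\chi\sum_j\pi_j(g_j+w_j^2)\le\Upsilon.\tag{A9}$$

We have $T_j\le u_j+\tau_j-g_j\le\kappa u_j$ and, almost everywhere, $|\nabla u_j|\le2\sqrt{\eta T_j}$. By (A8), $1/u_j\le3\chi$. Hence $|\nabla\log u_j|\le2\sqrt{3\eta\kappa\chi}$. Furthermore,

$$\nabla\log\chi_j=-k\nabla\log u_j+(k-1)\sum_l\pi_l\nabla\log u_l.$$

Since $k\eta\sqrt\kappa\le\varepsilon$, we obtain

$$\sqrt\eta\,|\nabla\chi_j|\le7\varepsilon\chi^{3/2}\pi_j.\tag{A10}$$

*Step 4: conclusion.* By (A9), the second term of (A5) is at most $\chi\Upsilon$. By (A9) and (A10), the last three are at most $4\varepsilon^2\chi$, $28\varepsilon\chi\sqrt\Upsilon$ and $49\varepsilon^2\chi$. Thus

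$$\mathrm{Var}(\delta^{\rm PS})-v\le-E\chi+E\{\chi(\Upsilon-1+81\varepsilon\Upsilon)\}.$$

Using (A8) and then (A6),

$$U\{\mathrm{Var}(\delta^{\rm PS})-v\}\le-e^{-\varepsilon}E\Upsilon^{-1}+E\{\Upsilon(\Upsilon-1)+81\varepsilon\Upsilon^2\}\le-1+K_0\varepsilon.$$

This is the stated bound. If $\beta$ lies in a sub-model, the choice $\lambda=0$ gives $U=1$. □

### Appendix B.3

**Proof of Theorem 3.** The quantities $\eta$ and $v/v_0$ are invariant under reparametrization, so take $\Sigma=I$ and $|c|=1$. Write $\mathbb E$ for unconditional expectation.

By Ref. [19] and the usual upper bound on the norm, the eigenvalues of $S/N$ lie in a fixed compact subset of $(0,\infty)$ outside an event of exponentially small probability. Call the good event $\mathcal G$. The same holds after deleting any one subject.

*Limit of $v$.* Let $R=NC$. The law of $X$ and the event $\mathcal G$ are invariant under signed permutations of the columns. Therefore

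$$\mathbb E\,1_{\mathcal G}\Big(\sum_{j\ne l}c_jc_lR_{jl}\Big)^2\le2\,\mathbb E\,1_{\mathcal G}R_{12}^2=O(1/p).$$

If $x_j$ is the $j$th column of $X$, then $1/R_{jj}=x_j^T\Pi_jx_j/N$. Here $\Pi_j$ is the matrix $\Pi=V^{-1}-V^{-1}XCX^TV^{-1}$ computed without that column. It is bounded and independent of $x_j$, and $\operatorname{tr}\Pi_j=\operatorname{tr}\Pi+O(1)$.

The variance bound for quadratic forms now gives $\mathbb E\,1_{\mathcal G}|R_{11}-R_{22}|=O(N^{-1/2})$. Hence $c^TRc-\operatorname{tr}R/p\to0$ in probability.

By the generalized Marchenko–Pastur theorem [20], for $y>0$ the quantity $p^{-1}\operatorname{tr}(A/N+yI)^{-1}$ converges to the positive solution $m$ of

$$\frac1m=y+\int\frac{d\mu(x)}{x+\gamma m}.$$

On $\mathcal G$ we may let $y\downarrow0$, which gives $Nc^TCc\to t/\gamma$. The case $V=I$ gives $Nc^TS^{-1}c\to1/(1-\gamma)$. The ratio of these two quantities is bounded, so its conditional expectation also converges:

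$$v/c^TS^{-1}c\to(1-\gamma)t/\gamma.$$

*Spread of the weights.* Let $A_{-i}$ be $A$ without subject $i$. Woodbury's identity gives

$$X_iCc=V_i(V_i+X_iA_{-i}^{-1}X_i^T)^{-1}X_iA_{-i}^{-1}c,$$

so $|X_iCc|\le\kappa|X_iA_{-i}^{-1}c|$. The vector $A_{-i}^{-1}c$ is independent of $X_i$ and has norm $O(1/N)$ outside an event of exponentially small probability. Sub-Gaussian tails and a union bound give

$$\|XCc\|_\infty^2/c^TS^{-1}c\le K\log N/N$$

with probability $1-O(N^{-2})$. This ratio is always bounded, so its unconditional mean is $O(\log N/N)$. The same argument applies with $V=I$.

Sign symmetry of the rows gives $\mathbb E\{(\mathbf 1^TXS^{-1}c)^2/c^TS^{-1}c\}=1$. Thus $\omega_0=O_P(\log N/N)$.

*Conclusion.* In (A3), $\theta_1\to\int x^{-1}d\mu$ and $(z^Tc)^2\le\omega_0$. Hence $v_0/c^TS^{-1}c\to(\int x^{-1}d\mu)^{-1}$, and $v/v_0\to\mathcal R$.

Put $\bar y=t\int x^{-1}d\mu$. Strict concavity of $y/(1+y)$ gives $\gamma<\bar y/(1+\bar y)$, which is the inequality $\mathcal R>1$. Thus $\Gamma/c^TS^{-1}c$ has a positive limit.

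By (A1), $\mathrm{Cov}(Cd_0)=Q$. Lemma A3 therefore gives $\eta=O_P(\log N/N)$. Since $\ell\le1+2s\log(ep/s)$, we get $\varepsilon\to0$ in probability. Theorem 2 and Proposition 1 finish the proof. □

### Appendix B.4

**Proof of Theorem 4.** Take $|c|=1$, so that $\kappa^{-1}\le v_\lambda\le1$.

*Upper bound.* Under (R), $H_\lambda$ is scalar. Thus $b$, $d_\lambda$ and $Cd_\lambda$ all have the form $f(C)c$. Lemmas A1 and A2 give $\eta\le2\kappa^2/(p+2)$. Since $\ell=o(p)$, we have $\varepsilon\to0$.

The vector $E(Cd_0)$ equals $-\Gamma c$, so every $L^+$ contains $c$. The Euclidean residual of $\beta$ from $L^+$ is therefore orthogonal to $c$. For the best $L$, Lemma A2 gives $\Delta_{(L,\lambda')}(\beta)\le\tau_{\lambda'}\Delta^*(\beta)$ for all $\lambda'\in\Lambda$.

If $\Delta^*(\beta)\le q$, round it up to $\lambda'\in\Lambda$. Theorem 2 and Lemma A1 give

$$v-\mathrm{Var}_\beta(\delta^*)\ge(1-K_0\varepsilon)\Gamma_{\lambda'}\ge\frac{1-K_0\varepsilon}{1+\kappa/q}\,\Gamma_{\Delta^*(\beta)}.$$

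If $\Delta^*(\beta)>q$, then $\mathrm{Var}_\beta(\delta^*)\le v\le v_{\Delta^*(\beta)}+1/q$. Together these prove the upper bound.

*Lower bound.* Fix $0<\lambda'<\lambda$ and $a>0$, and use the prior

$$\beta\sim\mathcal N\big(0,\ \lambda'(I-cc^T)+a\,cc^T\big).$$

Since $\Delta^*(\beta)\le|\beta|^2/p$, the set $\{\Delta^*\le\lambda\}$ has prior probability tending to one. By the Sherman–Morrison formula, the posterior of $c^T\beta$ is normal with precision

$$\frac1a+\Big\{\frac1{c^T(C+\lambda'I)^{-1}c}-\lambda'\Big\}^{-1}.$$

By Lemma A2, this equals $a^{-1}+v_{\lambda'}^{-1}+o_P(1)$.

The posterior mean is also the Bayes rule for squared error truncated at $a$. With $\zeta_0$ standard normal, the minimax risk is therefore at least

$$E\min\Big\{\frac{\zeta_0^2}{a^{-1}+v_{\lambda'}^{-1}},\ a\Big\}-o(1).$$

Let $a\to\infty$ and then $\lambda'\uparrow\lambda$. Lemma A1 gives $v_\lambda-v_{\lambda'}\le\kappa(\lambda-\lambda')$, which completes the proof. □

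### Appendix B.5

**Proof of Theorem 5.** Normalize $S=I$ and $|c|=1$. Then $\Gamma$ is bounded away from zero. Put

$$\nu=N^{-3/4},\qquad \Delta=|(I-P)\beta|^2,\qquad U=1+\nu\Delta,\qquad u=1+\nu T_+.$$

All bounds below are uniform in $\beta$ and $\vartheta$, and $\|\cdot\|_a$ denotes the $L^a$ norm.

*Step 1: the estimated variance components.* For $t\in\Theta$, let $\hat\beta(t)$ and $d(t)$ be $\hat\beta$ and $a_0-c$ computed with $V_t$. Define

$$f_1(t)=c^T(\hat\beta(t)-\beta),\qquad f_2(t)=d(t)^T(I-P)(\hat\beta(t)-\beta),\qquad f_3(t)=d(t)^T(I-P)\beta.$$

With $\hat f_i=f_i(\hat\vartheta)$,

$$\delta^{\rm F}-c^T\beta=\hat f_1+(\hat f_2+\hat f_3)/u.$$

The matrix $V_t$ is linear in $t$ and bounded on a box. Hence the derivatives of each order of $V_t^{-1}$, $C(t)$ and $d(t)$ are bounded. Given $X$, the derivatives of $f_1$ and $f_2$ are thus centred normal with bounded variances.

On a box we have the Sobolev inequality

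$$\sup|f|\le K\sum_{|\alpha|\le\dim\Theta}\int|\partial^\alpha f|.$$

It shows that the suprema of $f_1$, $f_2$ and their gradients have bounded moments of every order. Consistency then gives $\|\hat f_i-f_i(\vartheta)\|_2\to0$ for $i=1,2$.

We have $d(t)=\{A(t)-EA(t)\}h_0(t)$. Differentiating this identity and (A3), and applying (A2), gives

$$E\{x^T\partial^\alpha d(t)\}^2\le K\omega_0|x|^2.$$

In particular, $E|Pd(\vartheta)|^2\to0$. Lemma A1 now yields

$$E\hat f_1^2=v+o(1),\qquad E\hat f_1\hat f_2=-\Gamma+o(1),\qquad E\hat f_2^2=\Gamma+o(1).$$

The Sobolev inequality also gives $E\hat f_3^2\le K\omega_0\Delta$. Since $|\hat f_3|\le K\sqrt\Delta$, interpolation yields

$$\|\hat f_3\|_{12/5}\le K\omega_0^{5/12}\sqrt\Delta\le K\sqrt{\nu\Delta}.$$

Hence $\|\hat f_2+\hat f_3\|_{12/5}\le K\sqrt U$.

*Step 2: the ideal weight.* Replacing $e$ by $-e$ leaves $\hat\vartheta$ and $\hat f_3$ unchanged and reverses the signs of $\hat f_1$ and $\hat f_2$. Therefore $E\hat f_1\hat f_3=E\hat f_2\hat f_3=0$ exactly. Also $E\hat f_3^2/U\le K\omega_0/\nu\to0$. It follows that

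$$E\{\hat f_1+(\hat f_2+\hat f_3)/U\}^2\le E\hat f_1^2-(\Gamma-o(1))/U.\tag{A11}$$

*Step 3: the actual weight.* We have $T=\Delta+2\sqrt\Delta\,\zeta_0+e^THe$. Here $\zeta_0$ is, given $X$, centred normal with bounded variance, and

$$H=X(I-P)X^T-\frac{p-s}{N-p}(I-XX^T)$$

is bounded with trace zero.

The Gaussian fluctuation $e^THe-\operatorname{tr}(HV)$ is $O(\sqrt N)$ in every $L^a$. The permutation average of $V$ is a scalar matrix plus a bounded matrix of rank one, so $E\operatorname{tr}(HV)=O(1)$.

Exchanging two rows changes $\operatorname{tr}(HV)$ by $O(1)$. By Maurey's inequality [21], such a function of a uniform permutation is sub-Gaussian about its mean at scale $\sqrt N$. Consequently,

$$\Xi=2\sqrt\nu\,|\zeta_0|+\nu|e^THe|$$

is $O(N^{-1/4})$ in every $L^a$.

Now $|u-U|\le\Xi\sqrt U$, which implies $U\le(1+\Xi)^2u$. Hence

$$|u^{-1}-U^{-1}|\le\Xi(1+\Xi)^2U^{-3/2}.$$

Hölder's inequality with $\tfrac12=\tfrac5{12}+\tfrac1{12}$ gives

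$$\|(u^{-1}-U^{-1})(\hat f_2+\hat f_3)\|_2\le KN^{-1/4}/U.$$

Replacing $U$ by $u$ therefore changes the left side of (A11) by $O(N^{-1/4}/U)$. This proves the theorem. □

The derivative bounds in Step 1 also show that $\Gamma/v$ is uniformly Lipschitz in $\vartheta$. The convergence in Theorem 3 is therefore uniform on $\Theta$, and the limit of $\Gamma/v$ is continuous and positive. Together with the bound on $\omega_0$ in Appendix B.3, this justifies the remark after Assumption 3.

## References

1. Laird, N.M.; Ware, J.H. Random-effects models for longitudinal data. *Biometrics* **1982**, *38*, 963–974.
2. Opoku, E.A.; Ahmed, S.E.; Nathoo, F.S. Sparse estimation strategies in linear mixed effect models for high-dimensional data application. *Entropy* **2021**, *23*, 1348.
3. Stein, C. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Stat. Probab.* **1956**, *1*, 197–206.
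4. Brown, L.D. An ancillarity paradox which appears in multiple linear regression. *Ann. Stat.* **1990**, *18*, 471–493.
5. Spiess, J. Unbiased shrinkage estimation. *arXiv* **2017**, arXiv:1708.06436.
6. Baranchik, A.J. Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Ann. Stat.* **1973**, *1*, 312–321.
7. Shaffer, J.P. The Gauss–Markov theorem and random regressors. *Am. Stat.* **1991**, *45*, 269–273.
8. Ma, J.; Ping, L. Orthogonal AMP. *IEEE Access* **2017**, *5*, 2020–2033.
9. Li, Y.; Sur, P. Spectrum-aware debiasing: A modern inference framework with applications to principal components regression. *arXiv* **2023**, arXiv:2309.07810.
10. Li, S.; Cai, T.T.; Li, H. Inference for high-dimensional linear mixed-effects models: A quasi-likelihood approach. *J. Am. Stat. Assoc.* **2022**, *117*, 1835–1846.
11. Huang, D.; Janson, L. Relaxing the assumptions of knockoffs by conditioning. *Ann. Stat.* **2020**, *48*, 3021–3042.
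12. Tian, X.; Taylor, J. Selective inference with a randomized response. *Ann. Stat.* **2018**, *46*, 679–710.
13. George, E.I. Minimax multiple shrinkage estimation. *Ann. Stat.* **1986**, *14*, 188–205.
14. Bellec, P.C.; Zhang, C.-H. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Stat.* **2021**, *49*, 1864–1903.
15. Lu, J. Optimal linear functional estimation for proportionally high-dimensional linear models. *arXiv* **2026**, arXiv:2610.06875.
16. Diaconis, P.; Shahshahani, M. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Geb.* **1981**, *57*, 159–179.
17. Bell, C.B.; Blackwell, D.; Breiman, L. On the completeness of order statistics. *Ann. Math. Stat.* **1960**, *31*, 794–797.
18. Laurent, B.; Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Stat.* **2000**, *28*, 1302–1338.
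19. Rudelson, M.; Vershynin, R. Smallest singular value of a random rectangular matrix. *Commun. Pure Appl. Math.* **2009**, *62*, 1707–1739.
20. Silverstein, J.W. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivar. Anal.* **1995**, *55*, 331–339.
21. Maurey, B. Construction de suites symétriques. *C. R. Acad. Sci. Paris Sér. A* **1979**, *288*, 679–681.
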